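\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Random Rank without the Phantom Theorem:\\ A Short Proof of the Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aziz, Lam, Suzuki and Walsh showed that, for locating one facility on the unit interval with distance costs, Random Rank is the only randomized mechanism that is universally anonymous, universally truthful and Strong Proportional in expectation. Their proof rests on the classification of strategyproof mechanisms as medians with phantom voters. We give a short proof from the definitions that uses no classification theorem. Comparing a profile of zeros and ones with the same profile scaled by one half shows that, on the former, the facility is almost surely at $0$ or $1$. Monotonicity then determines the outcome on every profile. The result carries over to the real line. The proof also shows that the truthfulness and fairness axioms, without anonymity, already determine the distribution of the facility location at each profile.
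\end{abstract}

\section{Introduction}
In the facility location problem, $n$ agents report points of an interval, a mechanism chooses a point for a facility, and each agent pays its distance to that point. A designer would like the mechanism to ignore the agents' names, to give no reward for lying, and to give each group an influence proportional to its size.

Aziz, Lam, Suzuki and Walsh~\cite{ALSW22} formalized these aims for randomized mechanisms as universal anonymity, universal truthfulness and Strong Proportionality in expectation. Their main theorem says that exactly one mechanism meets all three. This is Random Rank, which draws $k$ uniformly from $\{1,\dots,n\}$ and selects the $k$th largest report.

Their proof, the only one we know of, imports two classification theorems for deterministic mechanisms~\cite{Moul80,MaMo11}. The first is used to establish ex-post efficiency, and the second to write the mechanism as a median of the reports and $n-1$ random phantoms. The proof then bounds both tails of each ordered phantom, passes to limits at the two ends of the interval, and computes the joint distribution of the phantoms. In this paper, we show that the theorem has a short proof in which nothing is imported.

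\paragraph{Contributions}
We prove the characterization \cite[Theorem~3]{ALSW22} for every $n\ge2$ and for arbitrary, not necessarily discrete, lotteries over deterministic mechanisms. The proof has three ingredients.
\begin{itemize}
\item Apart from monotonicity, we only need to know what happens when one group of agents moves together while the others stay at an endpoint. This is a question about a function of one variable, and the intermediate value theorem answers it.
\item The identity $\min(y,1-y)=2\min(\frac12,y)-y$ replaces the tail bounds and their limits.
\item Every profile lies between two profiles of the kind just described, and the two have the same outcome. This replaces the median representation.
\end{itemize}
Table~\ref{tab} compares the two proofs. We also obtain the real-line version \cite[Theorem~4]{ALSW22} by restricting to bounded intervals, and we determine the distribution of the outcome when anonymity is dropped. The real-line version is proved in the appendix.

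\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{Aziz et al.~\cite{ALSW22}} & \textbf{This paper}\\
\midrule
Classification theorems quoted & Two & None\\
Separate proof of ex-post efficiency & Yes & No\\
Non-unanimous profiles where fairness is used & Infinitely many & $2(n-1)$\\
Probabilistic step & Tail bounds and limits & Linearity of expectation\\
\bottomrule
\end{tabular}
\caption{The two proofs of uniqueness on $[0,1]$.}
\label{tab}
\end{table}

\section{Related Work}
\paragraph{Randomized social choice functions.}
Ehlers, Peters and Storcken~\cite{EPS02} and Peters et al.~\cite{PRSS14} describe randomized rules on single-peaked domains that are strategyproof in the sense of stochastic dominance. We use neither description. The work closest to ours is~\cite{ALSW22}. Besides the theorem, we take from it the intermediate goal of showing that the phantoms lie at the endpoints. The variables $Y_k$ below are those phantoms, although we define them as outcomes and never need a median formula.

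\paragraph{Facility location problems.}
Phantom mechanisms are due to Moulin~\cite{Moul80}. Symmetric preferences, which include distance costs, were treated by Border and Jordan~\cite{BoJo83} under unanimity and by Mass\'o and Moreno de Barreda~\cite{MaMo11} in general. Our Lemma~\ref{lem} is a small fragment of this theory, and we prove it with standard tools. Viewing the outcome as the best point of an option set is the method of Barber\`a and Peleg~\cite{BaPe90}, and Lu et al.~\cite{LSWZ10} apply it to co-located agents in facility location.

Jennings et al.~\cite{JLPV21} represent strategyproof rules through their values at extreme profiles, and also use monotonicity to bound an outcome between two such values. Their starting axiom, uncompromisingness, is stronger than strategyproofness for distance costs. Jia~\cite[Lemma~6.2]{Jia26} uses option sets, monotonicity and two-location profiles to identify a deterministic rule as an order statistic, under translation equivariance and homogeneity. Neither invariance is assumed of the realizations here.

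\paragraph{Fairness in collective decision problems.}
Proportionality, which constrains only the profiles in $\{0,1\}^n$, was studied for deterministic mechanisms by Freeman et al.~\cite{FPPV21} and by Aziz, Lam, Lee and Walsh~\cite{ALLW21}. The latter show that anonymity is redundant in their characterization of the Uniform Phantom mechanism. Proposition~\ref{prop} is a randomized statement in a similar spirit.

\section{Preliminaries}
We use the model of~\cite{ALSW22}. The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and the domain is $X=[0,1]$ unless stated otherwise. A \emph{deterministic mechanism} is a function $f:X^n\to X$. At the profile $x$, the cost of agent $i$ is $|x_i-f(x)|$.

\begin{definition}
A deterministic mechanism $f$ is
\begin{itemize}
\item \emph{anonymous} if permuting the entries of $x$ never changes $f(x)$;
\item \emph{strategyproof} if $|x_i-f(x)|\le|x_i-f(x_i',x_{-i})|$ for all $x\in X^n$, $i\in N$ and $x_i'\in X$;
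\item \emph{unanimous} if $f(t,\dots,t)=t$ for all $t\in X$;
\item \emph{monotone} if it is nondecreasing in each coordinate.
\end{itemize}
\end{definition}

A \emph{randomized mechanism} is a deterministic mechanism $f$ drawn at random, so that $f(x)$ is a random variable for each $x$. It is \emph{universally anonymous} if $f$ is almost surely anonymous, and \emph{universally truthful} if $f$ is almost surely strategyproof.

For $0\le k\le n$ and $a,b\in X$ we write
\[
f_k(a,b):=f(\underbrace{a,\dots,a}_{k},\underbrace{b,\dots,b}_{n-k}).
\]

\section{The Proportional Fairness Axiom}
\begin{definition}[Strong Proportionality in expectation~\cite{ALSW22}]
A randomized mechanism $f$ is \emph{Strong Proportional in expectation} if
\[
\E\,|x_i-f(x)|\le\frac{n-|S|}{n}(\beta-\alpha)
\]
whenever $\alpha<\beta$ are points of $X$, $x\in\{\alpha,\beta\}^n$, the agents of $S\subseteq N$ share a location, and $i\in S$.
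\end{definition}

We need two consequences of the axiom. Taking $S=N$ at a constant profile gives
\begin{equation}\label{eq:unan}
\Pr[f(t,\dots,t)=t]=1\qquad\text{for each }t\in X.
\end{equation}
Next, let $0<k<n$ and $0<t\le1$, and place the first $k$ agents at $t$ and the rest at $0$. The guarantee for the group at $0$ gives $\E[f_k(t,0)]\le\frac kn t$, and the guarantee for the group at $t$ gives $t-\E[f_k(t,0)]\le\frac{n-k}{n}t$. Hence
\begin{equation}\label{eq:mean}
\E[f_k(t,0)]=\frac kn\,t .
\end{equation}
By~\eqref{eq:unan}, this also holds for $k=0$ and $k=n$.

\section{Characterization of Random Rank}
\begin{definition}[Random Rank~\cite{ALSW22}]
Let $\rank^k(x)$ be the $k$th largest entry of $x$, counted with multiplicity. A randomized mechanism $f$ is \emph{Random Rank} if there is a random variable $K$, uniform on $\{1,\dots,n\}$, such that almost surely $f=\rank^K$ as functions on $X^n$.
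\end{definition}

\begin{theorem}[Aziz, Lam, Suzuki and Walsh]\label{thm}
On $X=[0,1]$, Random Rank is universally anonymous, universally truthful and Strong Proportional in expectation, and no other randomized mechanism has all three properties.
\end{theorem}

\begin{proof}
\emph{Random Rank has the properties.}
Each $\rank^k$ is anonymous. To see that it is strategyproof, let $y=\rank^k(x)$. If $x_i<y$, then at least $k$ other agents report $y$ or more, so agent $i$ cannot lower the outcome. If $x_i>y$, then at least $n-k+1$ other agents report $y$ or less, so agent $i$ cannot raise it. If $x_i=y$, its cost is already zero. Finally, if $x\in\{\alpha,\beta\}^n$ and exactly $m\ge|S|$ agents are at the location of $S$, then each of them has expected cost $\frac{n-m}{n}(\beta-\alpha)\le\frac{n-|S|}{n}(\beta-\alpha)$.

\medskip
\emph{Uniqueness.}
Let $f$ have the three properties, and put $Y_k:=f_k(1,0)$. By~\eqref{eq:unan} and countability, almost surely $f(q,\dots,q)=q$ for all rational $q\in[0,1]$. By Lemma~\ref{lem}, proved below, almost every realization is therefore monotone and unanimous, and satisfies
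\begin{equation}\label{eq:clip}
f_k(t,0)=\min(t,Y_k),\qquad f_k(1,t)=\max(t,Y_k)\qquad\text{for all $k$ and $t$}.
\end{equation}
Using~\eqref{eq:mean} at $t=\frac12$ and at $t=1$, we get
\[
\E[\min(Y_k,1-Y_k)]=2\,\E[\min(\tfrac12,Y_k)]-\E[Y_k]=\frac kn-\frac kn=0 .
\]
So almost surely every term of $0=Y_0\le Y_1\le\dots\le Y_n=1$ is $0$ or $1$. Let $K$ be the unique index with $Y_{K-1}=0$ and $Y_K=1$. Then $\Pr[K=k]=\E[Y_k-Y_{k-1}]=\frac1n$ for $1\le k\le n$.

Fix such a realization. For every profile with $x_1\ge\dots\ge x_n$, monotonicity and~\eqref{eq:clip} give
\begin{equation}\label{eq:squeeze}
x_K=f_K(x_K,0)\le f(x)\le f_{K-1}(1,x_K)=x_K .
\end{equation}
By anonymity, $f=\rank^K$ on all profiles.
\end{proof}

It remains to prove the lemma, which concerns a single deterministic mechanism.

\begin{lemma}\label{lem}
Let $f:[0,1]^n\to[0,1]$ be strategyproof, with $f(q,\dots,q)=q$ for all rational $q\in[0,1]$. Then
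\begin{enumerate}
\item[(i)] $f$ is monotone and unanimous;
\item[(ii)] $f_k(t,0)=\min(t,y_k)$ and $f_k(1,t)=\max(t,y_k)$ for all $0\le k\le n$ and $t\in[0,1]$, where $y_k:=f_k(1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix all reports but one, and let the reports $s<t$ of the remaining agent give the outcomes $u$ and $v$. Strategyproofness gives $(s-u)^2\le(s-v)^2$ and $(t-v)^2\le(t-u)^2$. Adding these yields $(t-s)(v-u)\ge0$, so $f$ is monotone. The nondecreasing map $t\mapsto f(t,\dots,t)$ fixes every rational, so it is the identity.

(ii) Let $h(t):=f_k(t,0)$, and let $R$ be the range of $h$. Change the first $k$ reports from $t$ to $s$, one at a time. Each change is a misreport available to an agent located at $t$, so none brings the facility closer to $t$. Thus $|t-h(t)|\le|t-h(s)|$ for all $s$, that is, $h(t)$ is a point of $R$ nearest to $t$. By (i) we have $h(t)\le f(t,\dots,t)=t$, so
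\[
h(t)=t-\dist(t,R).
\]
Distance to a set is continuous, so $h$ is continuous. It is also nondecreasing, with $h(0)=0$ and $h(1)=y_k$. Hence $R=[0,y_k]$, and the point of $R$ nearest to $t$ is $\min(t,y_k)$.

For $h(t):=f_k(1,t)$, move the last $n-k$ agents instead. Now $h(t)\ge t$, so $h(t)=t+\dist(t,R)$ is again continuous. Its range is $R=[y_k,1]$, whose point nearest to $t$ is $\max(t,y_k)$.
\end{proof}

This completes the proof of Theorem~\ref{thm}. The version for the real line follows by restriction (Appendix~\ref{app}).

\begin{theorem}[Aziz, Lam, Suzuki and Walsh]\label{thmR}
The statement of Theorem~\ref{thm} also holds for $X=\mathbb{R}$.
\end{theorem}

\begin{remark}
Unanimity at interior points is needed. The classification quoted as Theorem~1 in~\cite{ALSW22} says that every anonymous strategyproof mechanism is a Phantom mechanism. For distance costs this requires a further hypothesis, such as unanimity, because strategyproof mechanisms can be discontinuous~\cite{MaMo11}. For example, let $g^k(x)=1$ if $\rank^k(x)>\frac12$, and $g^k(x)=0$ otherwise. This is a quota vote between the two endpoints, so it is anonymous and strategyproof. The uniform lottery over $g^1,\dots,g^n$ agrees with Random Rank on $\{0,1\}^n$, yet it outputs $0$ at $(\frac13,\dots,\frac13)$. So fairness on $\{0,1\}^n$ does not suffice for the ex-post efficiency asserted in \cite[Lemma~1]{ALSW22}. The main theorem is unaffected, since Strong Proportionality in expectation supplies~\eqref{eq:unan}.
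\end{remark}

\section{Dropping Anonymity}
Random Dictator, which selects the report of a uniformly random agent, shows that universal anonymity cannot be removed from Theorem~\ref{thm}~\cite{ALSW22}. Our proof uses anonymity only in its last sentence. As a result, at any one profile, every such example looks like Random Dictator.

\begin{proposition}\label{prop}
A universally truthful mechanism $f$ on $[0,1]$ is Strong Proportional in expectation if and only if, for each profile $x$, the outcome $f(x)$ is distributed as the location of a uniformly random agent.
\end{proposition}

\begin{proof}
$(\impliedby)$ At each profile, the expected costs are those of Random Rank.

$(\implies)$ Fix $x$ and relabel the agents so that $x_1\ge\dots\ge x_n$. Relabelling preserves universal truthfulness and Strong Proportionality in expectation. The uniqueness proof up to and including~\eqref{eq:squeeze} uses only these two properties, so almost surely $f(x)=x_K$ for a uniformly distributed $K$.
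\end{proof}

In this proof $K$ may depend on the relabelling. Universal anonymity is what makes one $K$ serve for all orderings of the agents.

\section{Conclusion and Future Directions}
We have derived the characterization of Random Rank from monotonicity, a one-variable continuity argument and linearity of expectation. The proof applies the fairness axiom at only $2(n-1)$ non-unanimous profiles, which suggests asking how close to Random Rank a mechanism must be when the axiom holds only approximately. It would also be interesting to find a similarly direct argument on trees or in higher dimensions, where there is no linear order to support~\eqref{eq:squeeze}.

\appendix
\section{Proof of Theorem~\ref{thmR}}\label{app}
\begin{proof}
The check that Random Rank has the three properties did not use the endpoints of the domain.

Conversely, let $f$ have the three properties on $\mathbb{R}$. Equation~\eqref{eq:unan} and the proof of Lemma~\ref{lem}(i) hold unchanged, so almost surely $f$ is monotone and unanimous. It then maps $[-m,m]^n$ into $[-m,m]$ for every positive integer $m$. Each restriction inherits the three properties, and they are preserved when $[-m,m]$ is rescaled to $[0,1]$. By Theorem~\ref{thm} and countability, there are uniformly distributed $K_1,K_2,\dots$ such that almost surely $f=\rank^{K_m}$ on $[-m,m]^n$ for every $m$. Evaluating at a profile in $[-1,1]^n$ with distinct entries gives $K_m=K_1$. Hence almost surely $f=\rank^{K_1}$ on $\mathbb{R}^n$.
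\end{proof}
\end{document}
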